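# How Many Heads Does a Vision Transformer Need to Perform Convolution?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Chen, He and Hsieh (2021) proved that a self-attention layer on $P\times P$ patches, with relative positional encoding, can express any $K\times K$ convolution using $L^2$ heads, where $L=2\lceil\frac{K-1}{2P}\rceil+1$. This is one head for each patch in the receptive field. We show that fewer heads suffice with the absolute positional encoding of the original Vision Transformer, a case their construction does not cover.

For $C$ input channels and any number of output channels, $O(P^2C\,L^{1.68})$ heads are enough, whereas relative encoding needs $\Omega(L^2)$. For small kernels ($K\le P-3$) and large enough images, we determine the optimal number of heads exactly. It is $4$, $6$, $7$ or $8$, in place of $9$. In particular, it is $4$ for $3\times3$ kernels on grayscale images and $6$ on RGB images with at least two output channels. Our lower bounds allow content-dependent attention, arbitrary width and unbounded weights.

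## 1 Introduction

The Vision Transformer (ViT) of Dosovitskiy et al. (2021) cuts an image into patches, adds a learned position vector to the embedding of each patch, and applies self-attention. Since it is used in place of convolutional networks, a basic test of its expressive power is the cost of simulating one convolutional layer.

Cordonnier et al. (2020) gave such a simulation with $K^2$ heads when the tokens are pixels. Li et al. (2021) extended it to patches, using $L^2$ heads. This equals nine for the usual kernel sizes, and they also gave a nine-head lower bound. Both constructions use relative positional encoding to point each head at one fixed neighbor. Li et al. remark that their method does not work with absolute encoding. This leaves the following question:

> *Can a layer with absolute positional encoding express any convolution, and does it need one head for every patch in the receptive field?*

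We show that it can, and that it needs fewer heads. With absolute encoding, the value of a token can contain a vector that depends only on its position. A small, input-dependent change in the attention weights then moves the output along these vectors. Thus a head can carry pixel data through its keys and queries as well as its values.

Our contributions are as follows.

- **A polynomial saving for large kernels.** We construct a layer with $O(P^2C\,L^{1.68})$ heads, for any number of output channels (Theorem 1). Without absolute encoding, more than $(L-2)^2$ heads are necessary. With it, $\Omega(\min\{L^2,P^2CL\})$ are necessary (Theorem 7).
- **A saving for every kernel size.** On large enough images, $L^2-1$ heads always suffice, and this is optimal when there are many channels (Theorems 2 and 8).
- **The exact count for small kernels.** For $K\le P-3$ and large enough images, the optimal number of heads is $\lceil 8\kappa/(\kappa+1)\rceil$, where $\kappa=(\frac{K-1}{2})^2\min\{C,D_{out}\}$ (Theorems 2 and 8).

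The constructions use one extra embedding coordinate per token to store positions.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Vectors are columns, $e_c$ is a standard basis vector, and $\mathbb 1$ denotes an indicator.

### 2.1 Convolutional Neural Networks

**Convolutional layer.** Let $K=2r+1\ge3$. A kernel consists of matrices $W_s\in\mathbb R^{D_{out}\times C}$ for $s\in\{-r,\dots,r\}^2$. We set $W_s=0$ for all other $s$. On an image $X$, the output at pixel $a$ is $\sum_sW_sX_{a+s}$.

**Patch form.** The $P\times P$ patches form a grid $\mathcal G=[g_1]\times[g_2]$ of $N$ tokens. Put
$$n=P^2C,\qquad m=P^2D_{out},\qquad R=\lceil r/P\rceil,\qquad L=2R+1,$$
and let $\Delta=\{-R,\dots,R\}^2$ and $\Delta^*=\Delta\setminus\{0\}$. If $x_j\in\mathbb R^n$ is the flattened patch at $j$, the output on patch $i$ is
$$\mathrm{Conv}(X)_i=\sum_{\delta\in\Delta}M_\delta\,x_{i+\delta},\qquad M_\delta\in\mathbb R^{m\times n}.\tag{1}$$
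For pixel positions $a,a'\in\{0,\dots,P-1\}^2$, the $(a,a')$ block of $M_\delta$ is $W_{P\delta+a'-a}$. A patch $i$ is *interior* if $i+\Delta\subseteq\mathcal G$. We assume that interior patches exist. Zero padding means omitting the terms of (1) that fall outside the grid.

For $\delta\ne0$, the matrix $M_\delta$ reads only the *rim* of a patch, that is, the $r$ outermost rows and columns on each side. The number of rim coordinates is
$$n_\partial=C\left(P^2-\max\{P-2r,0\}^2\right)\le4rPC.$$

When $R=1$, the set $\Delta^*$ consists of four *edges* $(\pm1,0),(0,\pm1)$ and four *corners* $(\pm1,\pm1)$. A corner matrix reads $r^2$ pixels and writes $r^2$ pixels, so its rank is at most
$$\kappa=r^2\min\{C,D_{out}\}.$$

### 2.2 Vision Transformers

**Multi-head self-attention (MHSA) layer.** The tokens are $z_j=Ex_j+p_j\in\mathbb R^d$. Here $E$ is the patch projection, and the learned vectors $p_j$ are the *absolute positional encoding*. The layer computes
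$$\mathrm{MHSA}(X)_i=\sum_{h=1}^{N_H}\sum_{j\in\mathcal G}\operatorname{softmax}_j\!\left(z_i^\top A_hz_j+B^h_{ij}\right)U_hz_j.\tag{2}$$
The matrix $A_h$ is the scaled product of the query and key matrices, and $U_h\in\mathbb R^{d_O\times d}$ is the product of the value and output matrices. Both are arbitrary when the head size satisfies $d_H\ge d$. We read the result from the first $m$ output coordinates and ignore the others.

**Positional encoding.** The relative encoding of Li et al. has $p_j=0$ and a bias $B^h_{ij}$ that depends on $i-j$. Our constructions have $B^h=0$. Our lower bounds allow any $B^h$.

**Expressing a map.** We say that $N_H$ heads *express* a map if, for every $\varepsilon>0$, some choice of weights has error at most $\varepsilon$ at all interior patches, for all images with entries in $[-1,1]$. A uniform limit of maps expressible with $N_H$ heads is again expressible with $N_H$ heads.

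The theorem of Li et al. holds in this same sense: their heads select a neighbor as a bias tends to infinity, and that neighbor must exist. Padded convolutions are covered by padding the image first.

## 3 Expressing convolution with fewer heads

### 3.1 An MHSA layer can express convolution with fewer heads than patches

Throughout this subsection the layer uses only absolute positional encoding, and
$$d\ge P^2C+N,\qquad d_H\ge d,\qquad d_O\ge P^2D_{out}.$$
The last two conditions are those of Li et al.

**Theorem 1.** *An MHSA layer with*
$$N_H=O\!\left(P^2C\,L^{4-\log_25}\log^2L\right)=O\!\left(P^2C\,L^{1.68}\right)$$
*heads can express any $K\times K$ convolution. The implied constants are absolute, so the bound does not depend on $D_{out}$ or on the image size. The construction also gives the zero-padded convolution at the non-interior patches.*

**Theorem 2.** *Assume $\min\{g_1,g_2\}\ge n_\partial/4$. Then any $K\times K$ convolution can be expressed*

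*(a) with $L^2-1$ heads;*

*(b) with $\lceil8\kappa/(\kappa+1)\rceil$ heads, if $K\le2P+1$.*

Both proofs start from a first-order expansion of the softmax. Fix a set $\mathcal Q\subseteq\mathcal G$ of query patches. A *design* specifies, for each head $h$:

- a probability vector $(a^h_{ij})_{j\in\mathcal G}$ for each $i\in\mathcal Q$;
- a matrix $V_h\in\mathbb R^{m\times n}$ and a vector $u_h\in\mathbb R^n$;
- a *label* $\pi^h_j\in\mathbb R^m$ and a vector $w^h_j\in\mathbb R^n$ for each token $j$.

Let $\bar\pi^h_i=\sum_ja^h_{ij}\pi^h_j$. The design is *balanced* if $\sum_h\bar\pi_i^h$ is the same for all $i\in\mathcal Q$.

**Lemma 3.** *For a balanced design, a layer with the same number of heads can express, at all $i\in\mathcal Q$, the map*
$$y_i=\sum_h\sum_ja^h_{ij}\Big[V_hx_j+(\pi^h_j-\bar\pi^h_i)\big(\langle u_h,x_j\rangle+\langle w^h_j,x_i\rangle\big)\Big].\tag{3}$$

The earlier constructions use only the term $V_hx_j$. We sketch how the other terms save heads. Complete proofs are in Appendix A.

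**Proof sketch of Theorem 1.** Through the term $\langle u_h,x_j\rangle$, one head can read a fixed coordinate $c$ from many patches at once, with a separate scalar weight for each pair $(i,j)$. The direction in which it writes is a vector attached to $j$ minus a vector attached to $i$. We therefore need to write $M_{j-i}e_c$ as a linear combination of a few vectors attached to $i$ and a few attached to $j$. The next lemma does this.

**Lemma 4.** *Let $q=2^{10k}$ with $k\ge1$, and let $f:\mathbb Z_q\to\mathbb R^m$. There are lists $\mathcal A_a,\mathcal B_b$ of vectors in $\mathbb R^m$, for $a,b\in\mathbb Z_q$, such that*
$$f(b-a)\in\operatorname{span}(\mathcal A_a\cup\mathcal B_b)\qquad\text{for all }a,b.$$
*Each list has length at most $\ell=O(q^{2-\frac12\log_25}\log q)$, independently of $f$ and $m$.*

We take $q=\Theta(L^2)$ and spend $O(\log q)$ heads for each input coordinate and each place in the lists. One more head balances the design and supplies $M_0x_i$.

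**Proof sketch of Theorem 2.** Call a token $j$ *idle* for head $h$ if $a^h_{ij}=0$ for all $i\in\mathcal Q$. Through the term $\langle w_j^h,x_i\rangle$, idle tokens let the query patch contribute to its own output.

**Lemma 5.** *Let a balanced design have map $y_i$, and suppose head $h$ has $t_h$ idle tokens. For every $Z\in\mathbb R^{m\times n}$ of rank at most $\sum_ht_h$, the map $y_i+Zx_i$ can be expressed with the same number of heads.*

Some boundary patches are idle, and this allows us to drop the head for the central patch. Each remaining head can also pass one rank-one piece of a corner matrix through its keys. Hence $N_H$ heads suffice to drop $8-N_H$ corners whenever $(8-N_H)\kappa\le N_H$.

**Practical implications of Theorem 2.** A closer count of the idle tokens covers standard resolutions.

**Corollary 6.** *Let $P=16$ and $K=3$, let $D_{out}$ be arbitrary, and let the image be square. At resolution at least $224$, four heads suffice for grayscale input and eight for RGB input. At resolution at least $384$, six heads suffice for RGB input.*

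**Remark on the nine-head lower bound.** Theorem 6 of Li et al. concerns relative encoding, and its proof treats the attention weights as constants. Our layers use absolute encoding and input-dependent weights, so there is no conflict.

### 3.2 An MHSA layer with too few heads cannot express convolution

In this subsection $d$, $d_H$, the biases $B^h$ and the size of the weights are unrestricted.

#### 3.2.1 The growth rate for large kernels

**Theorem 7.** *Assume $D_{out}\ge K^2C$ and $g_1,g_2\ge2L-1$. There is a $K\times K$ convolution with the following properties.*

*(a) Expressing it without absolute encoding requires $N_H\ge(P+K-1)^2/P^2>(L-2)^2$.*

*(b) Expressing it with any layer of the form (2) requires*
$$N_H\ge\frac{\big((P+K-1)^2-P^2\big)C}{P^2C+2L}.$$
*In particular, $N_H=\Omega(\min\{L^2,P^2CL\})$.*

**Proof.** Take the kernel that copies the $K^2C$ entries of each window to separate output channels. Each output coordinate reads at most one input coordinate. The nonzero vectors $M_\delta e_c$ therefore have disjoint supports and are linearly independent. There are $(P+K-1)^2C$ of them, and $P^2C$ of these have $\delta=0$. Small enough perturbations of these vectors remain independent.

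(a) If all $p_j=0$, every output lies in $\sum_h\operatorname{range}(U_hE)$, which has dimension at most $N_Hn$. This space must contain approximations of all the vectors $M_\delta e_c$. Hence $N_Hn\ge(P+K-1)^2C$. The strict inequality follows from $R<r/P+1$.

(b) Choose a patch $i_0$ with $i_0+\Delta+\Delta\subseteq\mathcal G$, and put
$$I=\{i_0+(s,0):|s|\le R\},\qquad J=\{i_0+(0,s):|s|\le R\}.$$
The patches in $I$ are interior, and $J-I=\Delta$. Let $o_i^h$ be the output of head $h$ at $i$ on the zero image.

Take distinct $i\in I$ and $j\in J$, and change $x_j$ from $0$ to $e_c$. For query $i$, only the score and value of token $j$ change. The new output of head $h$ is
$$\frac{S\,o_i^h-\omega\,U_hp_j+\omega'\,(U_hp_j+U_hEe_c)}{S-\omega+\omega'},$$
where $S$ is the old softmax denominator and $\omega,\omega'$ are the old and new exponentiated scores of $j$.

All the resulting layer outputs lie in the span of the vectors $o_i^h$, $U_hp_j$ and $U_hEe_c$, over $h\in[N_H]$, $i\in I$, $j\in J$ and $c\in[n]$. This span has dimension at most $N_H(2L+n)$. It contains approximations of all $M_\delta e_c$ with $\delta\ne0$, which gives the displayed bound.

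For $L\ge5$ the numerator is at least $nL^2/4$, which gives the last claim. For $L=3$ that claim is trivial. ∎

#### 3.2.2 Exact bounds

**Theorem 8.**

*(a) If $K\le P-3$, then for all $C$ and $D_{out}$ some $K\times K$ convolution requires $\lceil8\kappa/(\kappa+1)\rceil$ heads.*

*(b) For any $K$ and $P$, if $C\ge L^2$ and $D_{out}\ge2L^2$, then some $K\times K$ convolution requires $L^2-1$ heads.*

The proof, in Appendix A.7, restricts the input to a subspace that none of the keys can see, and then applies a rank argument.

**Discussions on the theoretical findings.** For $K\le P-3$ and $\min\{g_1,g_2\}\ge n_\partial/4$, Theorems 2 and 8 determine the number of heads needed to express all convolutions:

| $\kappa$ | Example (with $D_{out}\ge C$) | Li et al., relative encoding | Optimum, absolute encoding |
|---|---|---|---|
| $1$ | $3\times3$, grayscale | 9 | **4** |
| $2,3$ | $3\times3$, RGB | 9 | **6** |
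| $4,\dots,7$ | $5\times5$, grayscale | 9 | **7** |
| $\ge8$ | $5\times5$, RGB | 9 | **8** |

Adding a relative bias to the absolute encoding does not lower these numbers. For fixed $P$ and $C$, Theorems 1 and 7(a) separate the two encodings by a power of $K$. A wider embedding alone cannot give this saving, since Theorem 7(a) holds for every $d$.

**Limitations.** The value weights in our constructions diverge as the error tends to zero, and we make no claim about training or finite precision. Theorem 1 improves on $L^2$ only for very large kernels. The optimal exponent of $L$ lies between $1$ and $4-\log_25$, and we do not determine it. Like the theorem of Li et al., our results concern the attention layer without layer normalization.

## 4 Related Work and Discussions

### 4.1 Expressive power of self-attention layers

The closest results are those of Cordonnier et al. (2020) and Li et al. (2021). The construction of Cordonnier et al. also underlies ConViT (d'Ascoli et al., 2021). R. Yu et al. (2025) approximate sequence convolutions using one group of heads for each extracted offset. Head counts for other target classes are studied by P. Yu et al. (2025) and Rajaraman et al. (2026). We know of no earlier construction that expresses every convolution with fewer heads than offsets.

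Expanding a softmax to first order and cancelling the constant term with another head is a known device; see von Oswald et al. (2023). Lemma 5 is related to the persistent memory vectors of Sukhbaatar et al. (2019) and to the interpolation between fixed values in Hu et al. (2025). In our case, existing patches serve as the memory. Theorem 8 extends the rank argument of Li et al. to input-dependent attention.

### 4.2 Simultaneous communication

Communication complexity is a standard source of lower bounds for attention (Sanford et al., 2023). Here it leads to a construction. Lemma 4 is a real-linear form of the Sum-Index, or generalized addressing, problem (Ambainis, 1996; Pudlák et al., 1997; Babai et al., 2003). See Kosowski et al. (2019) for an account.

We use this lemma only as a tool, and prove it in full because we need cyclic groups and linear decoding over $\mathbb R$. The proof adapts three ideas: degree halving from Babai et al., covering by low-degree pieces from Ambainis and Lokam (2000), and Hermite interpolation along a line from Woodruff and Yekhanin (2005). The choice of $I$ and $J$ in Theorem 7 follows the square-root lower bound for that problem.

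## 5 Conclusion

A self-attention layer with absolute positional encoding can express any convolution without devoting one head to each patch of the receptive field. For small kernels on large enough images, the optimal count is $4$, $6$, $7$ or $8$. For fixed patch size and input channels, the count grows subquadratically in the kernel size. Its exact exponent remains open.

## Appendix A: Omitted proofs

### A.1 Proof of Lemma 3

Subtracting one vector from all labels of a head does not change (3). We may therefore assume that $\sum_h\bar\pi^h_i=0$ on $\mathcal Q$.

Choose $E$ and $p_j$ so that $z_j=(x_j,e_j,0)$, where $e_j\in\mathbb R^N$. Consider one head and omit its index. Put $s_{ij}=\langle u,x_j\rangle+\langle w_j,x_i\rangle$. For any matrix $\Theta\in\mathbb R^{N\times N}$ and any $\tau>0$, the score
$$\Theta_{ij}+\tau s_{ij}=e_i^\top\Theta e_j+\tau(\mathbf 1^\top e_i)(u^\top x_j)+\tau\,x_i^\top\Big(\sum_lw_le_l^\top\Big)e_j$$
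is bilinear in $(z_i,z_j)$. The value $Vx_j+\pi_j/\tau$ is linear in $z_j$. Both are thus available in (2) with $B=0$.

For $i\in\mathcal Q$, take $\Theta_{ij}=\log(a_{ij}+\zeta)$, and let $\zeta\downarrow0$ with $\tau$ fixed. The attention weights converge, uniformly in the input, to
$$\frac{a_{ij}e^{\tau s_{ij}}}{\sum_la_{il}e^{\tau s_{il}}}=a_{ij}\big(1+\tau(s_{ij}-\bar s_i)\big)+O(\tau^2),\qquad\bar s_i=\sum_la_{il}s_{il}.$$
The limiting output of the head is
$$\bar\pi_i/\tau+\sum_ja_{ij}Vx_j+\sum_ja_{ij}(s_{ij}-\bar s_i)\pi_j+O(\tau).$$
The last sum equals $\sum_ja_{ij}(\pi_j-\bar\pi_i)s_{ij}$. The terms $\bar\pi_i/\tau$ cancel when the heads are added. All error terms are uniform on the input cube, so letting $\tau\to0$ gives (3). ∎

### A.2 Proof of Lemma 4

Identify each element of $\mathbb Z_q$ with the set of positions of the ones in its $10k$-digit binary expansion. Call a pair $(X,Y)$ *good* if $X\subset Y$, $|X|=4k$ and $|Y|=6k$. For a good pair the subtraction has no borrows, so $Y-X$ is the set $Y\setminus X$.

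**Step 1: good pairs.** Let $\varphi:\mathbb Z_q\to\mathbb R^m$ be any function. Define the homogeneous multilinear polynomial
$$F(\xi)=\sum_{|S|=2k}\varphi(S)\prod_{l\in S}\xi_l,\qquad\xi\in\mathbb R^{10k}.$$
Write $\partial_T$ for the mixed partial derivative in the variables indexed by $T$. To sets $X$ of size $4k$ and $Y$ of size $6k$, attach the lists
$$\{\partial_TF(\mathbb 1_X):T\cap X=\emptyset,\ |T|\le k\},\qquad\{\partial_TF(\mathbb 1_Y):T\subseteq Y,\ |T|\le k\}.\tag{4}$$
Each has length $\sum_{l\le k}\binom{6k}{l}\le\frac54\binom{6k}{k}$, since each term of the sum is at most one fifth of the next.

Let $(X,Y)$ be good, let $S=Y\setminus X$, and put $g(t)=F(\mathbb 1_X+t\mathbb 1_S)$. This polynomial has degree at most $2k$, and its coefficient of $t^{2k}$ is $F(\mathbb 1_S)=\varphi(S)$. By Hermite interpolation, that coefficient is a real linear combination of the vectors $g^{(l)}(0)$ and $g^{(l)}(1)$ for $0\le l\le k$. Multilinearity gives
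$$g^{(l)}(t)=l!\sum_{T\subseteq S,\ |T|=l}\partial_TF(\mathbb 1_X+t\mathbb 1_S).$$
Every $T\subseteq S$ is disjoint from $X$ and contained in $Y$. Hence $\varphi(Y-X)$ lies in the span of the two lists (4).

**Step 2: covering all pairs.** Put $\beta=\binom{6k}{2k}$ and $\sigma=\binom{10k}{4k}/q=\binom{10k}{6k}/q$. A uniformly random pair is good with probability $p=\sigma\beta/q$.

Draw $M=\lceil3\ln q/p\rceil$ independent uniform shifts $(s,s')\in\mathbb Z_q^2$. A shift *covers* $(a,b)$ if $(a+s,b+s')$ is good. The probability that some pair is uncovered is at most $q^2e^{-pM}\le1/q$.

A shift is *left-active* at $a$ if the set $a+s$ has size $4k$. It is *right-active* at $b$ if the set $b+s'$ has size $6k$. Each of these $2q$ counts of active shifts is binomial with mean $\mu=M\sigma$, and
$$3\ln q\le\mu\le3(q/\beta)\ln q+1.$$
By the Chernoff bound, a given count exceeds $3\mu$ with probability at most $(e^2/27)^\mu\le q^{-3}$. Since $1/q+2/q^2<1$, we can fix shifts that cover every pair and for which every count is at most $3\mu$.

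**Step 3: the lists.** For each shift, apply Step 1 to $\varphi(S)=f(S+s-s')$. Let $\mathcal A_a$ be the union of the lists attached to $a+s$ over the shifts left-active at $a$. Define $\mathcal B_b$ in the same way from $b+s'$ and the right-active shifts.

If $(s,s')$ covers $(a,b)$, then $f(b-a)=\varphi\big((b+s')-(a+s)\big)$ lies in the span of $\mathcal A_a\cup\mathcal B_b$. By Stirling's formula, each list has length at most
$$3\mu\cdot\tfrac54\tbinom{6k}{k}=O\!\left(q\log q\cdot\frac{(2k)!\,(4k)!}{k!\,(5k)!}\right)=O\!\left(q\log q\cdot\frac{2^{10k}}{5^{5k}}\right)=O\!\left(q^{2-\frac12\log_25}\log q\right).\qquad∎$$

### A.3 Proof of Theorem 1

Take $\mathcal Q=\mathcal G$ and use zero padding. Let $q=2^{10k}$ be the smallest such power with $q\ge L^2$. Define the homomorphism $\iota:\mathbb Z^2\to\mathbb Z_q$ by $\iota(j)=j_1+Lj_2$. It is injective on $\Delta$, because $\delta_1+L\delta_2$ runs through $L^2$ consecutive integers.

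**Step 1: decomposing the convolution.** For each $c\in[n]$, choose a function $f$ with $f(\iota(\delta))=M_\delta e_c$ for $\delta\in\Delta$, and apply Lemma 4. Pad the lists with zeros to length $\ell$. Whenever $j-i\in\Delta^*$, the vector $M_{j-i}e_c$ is a linear combination of the entries of $\mathcal A_{\iota(i)}$ and $\mathcal B_{\iota(j)}$.

It follows that $\mathrm{Conv}(X)_i-M_0x_i$ is a sum of $2n\ell$ maps, each of one of the forms
$$\sum_j\lambda_{ij}\,v_i\,\langle u,x_j\rangle\qquad\text{or}\qquad\sum_j\lambda_{ij}\,v_j\,\langle u,x_j\rangle.\tag{5}$$
Here $v_j\in\mathbb R^m$, $u\in\mathbb R^n$, and $\lambda_{ij}$ is a real number that vanishes unless $j-i\in\Delta^*$.

**Step 2: separating queries from keys.** Consider the $20k$ subsets of $\mathcal G$ obtained by fixing one binary digit of $\iota(j)$. If $j-i\in\Delta^*$, then $\iota(i)\ne\iota(j)$, so one of these subsets contains $i$ but not $j$. Assign each pair $(i,j)$ to one such subset, and also separate the pairs by the sign of $\lambda_{ij}$.

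This splits each map in (5) into at most $40k$ pieces. After absorbing the sign into $u$, each piece has $\lambda\ge0$ supported on $\Omega\times(\mathcal G\setminus\Omega)$ for some set $\Omega$. For the first form in (5), put $\psi_j=-v_j\mathbb 1_{j\in\Omega}$. For the second, put $\psi_j=v_j\mathbb 1_{j\notin\Omega}$. In both cases the piece equals
$$\sum_j\lambda_{ij}(\psi_j-\psi_i)\langle u,x_j\rangle.\tag{6}$$

**Step 3: one head per piece.** For small $\eta>0$, use the vector $u$ of the piece and set
$$a_{ij}=\eta\lambda_{ij}\ \ (j\ne i),\qquad a_{ii}=1-\eta\sum_j\lambda_{ij},\qquad V=0,\qquad\pi_j=\psi_j/\eta,\qquad w_j=-u\,\mathbb 1_{j\in\Omega}.$$

If $i\notin\Omega$, then $a_{ii}=1$ and the head contributes zero to (3), in agreement with (6).

If $i\in\Omega$, the term $j=i$ vanishes because $\langle u+w_i,x_i\rangle=0$. Every other token of positive weight has $w_j=0$. Since $\bar\pi_i=\psi_i/\eta+O(1)$, for these tokens
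$$a_{ij}(\pi_j-\bar\pi_i)=\lambda_{ij}(\psi_j-\psi_i)+O(\eta).$$
So the head contributes (6) up to $O(\eta)$.

**Step 4: balancing.** Add a head with $a_{ii}=1$, $V=M_0$ and $u=w_j=0$. Give it the labels $\pi_i=-\sum_h\bar\pi_i^h$, where the sum is over all the other heads. It contributes $M_0x_i$ and makes the design balanced.

Apply Lemma 3 and let $\eta\to0$. The number of heads is at most $80kn\ell+1$. Since $q<2^{10}L^2$, this is $O(nL^{4-\log_25}\log^2L)$. Finally, $4-\log_25=1.678\ldots<1.68$. ∎

### A.4 Proof of Lemma 5

Let $J_h$ be the set of $t_h$ idle tokens of head $h$. Write
$$Z=\sum_h\sum_{j\in J_h}\alpha^h_j(\rho^h_j)^\top,$$
allowing zero terms. For small $\eta>0$, modify head $h$ as follows.

- Outside $J_h$, multiply all weights by $1-t_h\eta^2$ and divide all labels by the same number.
- For $j\in J_h$, set $a^h_{ij}=\eta^2$, $\pi^h_j=\alpha^h_j/\eta$ and $w^h_j=\rho^h_j/\eta$.

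The mean label $\bar\pi^h_i$ changes by $\eta\sum_{j\in J_h}\alpha^h_j$. This does not depend on $i$, so the design remains balanced.

As $\eta\to0$, the terms of (3) outside $J_h$ tend to their old values. A token $j\in J_h$ contributes
$$\eta^2\Big[V_hx_j+\big(\alpha^h_j/\eta+O(1)\big)\big(\langle u_h,x_j\rangle+\langle\rho^h_j,x_i\rangle/\eta\big)\Big]=\alpha^h_j\langle\rho^h_j,x_i\rangle+O(\eta).$$
These contributions add up to $Zx_i+O(\eta)$. Lemma 3 completes the proof. ∎

### A.5 Proof of Theorem 2

Let $\mathcal Q$ be the set of interior patches.

**Step 1: assigning offsets to heads.** For each head we choose offsets $\delta_h,\gamma_h\in\Delta^*$, a matrix $G_h\in\mathbb R^{m\times2}$, and a vector $u_h$ supported on the rim, such that $\sum_hG_h=0$ and
$$\mathrm{Conv}(X)_i=M_0x_i+\sum_h\Big[M_{\delta_h}x_{i+\delta_h}+G_h(\gamma_h-\delta_h)\,u_h^\top x_{i+\gamma_h}\Big].\tag{7}$$

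For (a), let $\delta_h$ run through $\Delta^*$, and take $\gamma_h=\delta_h$, $G_h=0$ and $u_h=0$.

For (b), we have $R=1$. Let $N_H=\lceil8\kappa/(\kappa+1)\rceil$. If $N_H=8$, use (a). Otherwise remove $8-N_H\le4$ corners from $\Delta^*$, and let $\delta_h$ run through the remaining offsets, with $\delta_1=(1,0)$ and $\delta_2=(0,1)$.

The ranks of the removed matrices add up to at most $(8-N_H)\kappa\le N_H$. Decompose these matrices into rank-one terms whose rows are supported on the rim. Give each head one term $c_hu_h^\top$, possibly zero, belonging to a removed corner $\gamma_h$. Since $\gamma_h\ne\delta_h$, we can choose $G_h$ with $G_h(\gamma_h-\delta_h)=c_h$. This gives (7).

It remains to make $G=\sum_hG_h$ vanish. Modulo $2$, the vectors $\gamma_1-\delta_1$ and $\gamma_2-\delta_2$ are $(0,1)$ and $(1,0)$. Their determinant is odd, so they form a basis of $\mathbb R^2$. Hence there are projections $\Pi_1,\Pi_2$ with $\Pi_1+\Pi_2=I_2$ and $\Pi_h(\gamma_h-\delta_h)=0$. Replace $G_h$ by $G_h-G\Pi_h$ for $h=1,2$. This preserves (7) and makes the sum zero.

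**Step 2: the design.** Fix a small $\theta>0$. At query $i$, head $h$ puts weight $\theta$ on $i+\delta_h$, weight $\theta^2$ on $i+\gamma_h$, and weight $1-\theta-\theta^2$ on $i$. If $\gamma_h=\delta_h$, the first two weights are added. Put $\mu_h=\theta\delta_h+\theta^2\gamma_h$, and set
$$\pi^h_j=\theta^{-2}G_hj,\qquad w^h_j=0,\qquad V_h=\theta^{-1}M_{\delta_h}-\theta^{-2}G_h(\delta_h-\mu_h)u_h^\top+\mathbb 1_{h=1}M_0.$$
Then $\bar\pi^h_i=\theta^{-2}G_h(i+\mu_h)$. Since $\sum_hG_h=0$, the design is balanced.

In (3), the three weights of head $h$ give the following coefficients:
$$\begin{aligned}
x_{i+\delta_h}:&\quad\theta V_h+\theta^{-1}G_h(\delta_h-\mu_h)u_h^\top=M_{\delta_h}+O(\theta),\\
x_{i+\gamma_h}:&\quad\theta^2V_h+G_h(\gamma_h-\mu_h)u_h^\top=G_h(\gamma_h-\delta_h)u_h^\top+O(\theta),\\
x_i:&\quad(1-\theta-\theta^2)\big(\mathbb 1_{h=1}M_0+\theta^{-1}M_{\delta_h}-\theta^{-2}G_h\delta_hu_h^\top\big).
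\end{aligned}$$
By (7), the map of the design is $\mathrm{Conv}(X)_i+Z_\theta x_i+O(\theta)$, where
$$Z_\theta=(1-\theta-\theta^2)\sum_h\big(\theta^{-1}M_{\delta_h}-\theta^{-2}G_h\delta_hu_h^\top\big).$$
This matrix reads only the rim, so its rank is at most $n_\partial$.

**Step 3: cancelling $Z_\theta$.** For a head with $\delta_h=(\pm1,0)$, the second coordinates of $0,\delta_h,\gamma_h$ are all nonnegative or all nonpositive. Since the queries are interior, the first or the last column of the grid is idle for this head. Likewise, a head with $\delta_h=(0,\pm1)$ has an idle row. Therefore
$$\sum_ht_h\ge4\min\{g_1,g_2\}\ge n_\partial.$$
Lemma 5 with $Z=-Z_\theta$ expresses a map within $O(\theta)$ of the convolution. Let $\theta\to0$. ∎

### A.6 Proof of Corollary 6

The image size enters Appendix A.5 only through the inequality $\sum_ht_h\ge n_\partial$. Here $n_\partial=60C$. Suppose the grid is $g\times g$ and the offsets $0,\delta_h,\gamma_h$ of a head lie in a $2\times2$ square. Then this head attends to at most $(g-1)^2$ tokens in total, so $t_h\ge2g-1$.

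- **Four heads, $C=1$, $g\ge14$.** Match each edge with a different adjacent corner. Then $\sum_ht_h\ge4\cdot27\ge60$.
- **Eight heads, $C=3$, $g\ge14$.** The construction for Theorem 2(a) has $\sum_ht_h\ge8\cdot27\ge180$.
- **Six heads, $C=3$, $g\ge24$.** Remove the corners $\pm(1,1)$, each of rank at most three. Assign $(1,1)$ to the heads at $(1,0)$, $(0,1)$ and $(1,-1)$, and assign $(-1,-1)$ to the other three. The four edge heads give $\sum_ht_h\ge4\cdot47\ge180$. ∎

### A.7 Proof of Theorem 8

Put $\nu=L^2-1$. For $\lambda\in\mathbb R^{\Delta^*}$, write $M(\lambda)=\sum_{\delta\in\Delta^*}\lambda_\delta M_\delta$.

**Lemma 9.** *If $N_H<\nu$ heads express a convolution, then there is a subspace $\Gamma\subseteq\mathbb R^{\Delta^*}$ of dimension $\nu-N_H$ such that $\operatorname{rank}M(\lambda)\le N_H$ for all $\lambda\in\Gamma$.*

**Proof.** The claim is trivial if $n\le N_H$, so assume $n>N_H$. Take a layer with error at most $\varepsilon$, fix an interior patch $i$, and set $x_i=0$. In head $h$, the score of token $j$ is then a constant plus $\langle u_h,x_j\rangle$, where $u_h=E^\top A_h^\top p_i$.

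Let $a^h_\delta$ be the attention weight from $i$ to $i+\delta$ on the zero image. Choose a subspace $\mathcal U_\varepsilon\subseteq\mathbb R^n$ of dimension $n-N_H$ orthogonal to all the $u_h$. Choose a subspace $\Gamma_\varepsilon$ of dimension $\nu-N_H$ orthogonal to all the vectors $(a^h_\delta)_{\delta\in\Delta^*}$.

For unit vectors $v\in\mathcal U_\varepsilon$ and $\lambda\in\Gamma_\varepsilon$, set $x_{i+\delta}=\lambda_\delta v$ for $\delta\in\Delta^*$, and set all other patches to zero. The attention weights at $i$ are the same as on the zero image. The output of head $h$ changes by
$$\Big(\sum_\delta a^h_\delta\lambda_\delta\Big)U_hEv=0.$$
The convolution changes by $M(\lambda)v$, so $\|M(\lambda)v\|\le2\varepsilon$.

Grassmannians are compact. Along a sequence $\varepsilon\to0$, the two subspaces therefore converge to subspaces $\mathcal U$ and $\Gamma$ of the same dimensions. For $\lambda\in\Gamma$, the matrix $M(\lambda)$ vanishes on $\mathcal U$, so its rank is at most $N_H$. ∎

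**Proof of (a).** Let $c=\min\{C,D_{out}\}$, and let $J\in\mathbb R^{D_{out}\times C}$ have rank $c$. Take $W_s=J$ at the four points $s=(\pm r,\pm r)$, and $W_s=0$ elsewhere. Suppose that $N_H<N^*:=\lceil8\kappa/(\kappa+1)\rceil$ heads express this convolution, and take $\Gamma$ from Lemma 9.

*Case 1: some $\lambda\in\Gamma$ is nonzero at an edge.* By symmetry, let the edge be $(0,1)$. Consider the output pixels $(a_1,a_2)$ with $r\le a_1<P-r$ and $P-r\le a_2<P$. Their windows meet only the patches at offsets $0$ and $(0,1)$. At such a pixel, $M(\lambda)v$ equals
$$\lambda_{(0,1)}\,J\big(v_{(a_1-r,\;a_2+r-P)}+v_{(a_1+r,\;a_2+r-P)}\big).$$
Order these output pixels by $a_1$, and keep only the columns of the input pixels $(a_1+r,a_2+r-P)$. The resulting submatrix is block triangular with diagonal blocks $\lambda_{(0,1)}J$. Since $K\le P-3$,
$$\operatorname{rank}M(\lambda)\ge(P-2r)rc\ge4rc.$$
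If $rc=1$, then $N^*=4$. Otherwise $4rc\ge8\ge N^*$. In both cases the rank exceeds $N_H$, a contradiction.

*Case 2: every $\lambda\in\Gamma$ is supported on the corners.* Since $\dim\Gamma=8-N_H$, some $\lambda\in\Gamma$ has at least $8-N_H$ nonzero coordinates. Each corner matrix consists of $r^2$ copies of $J$ in distinct block rows and block columns, so it has rank $\kappa$. Since $2r\le P$, the four corner matrices occupy disjoint rows and disjoint columns. Thus
$$N_H\ge\operatorname{rank}M(\lambda)\ge(8-N_H)\kappa.$$
This gives $N_H\ge8\kappa/(\kappa+1)$, again a contradiction. ∎

**Proof of (b).** Identify the first $\nu$ input channels with the real polynomials in $t$ of degree below $\nu$. Identify the first $2\nu$ output channels with those of degree below $2\nu$. The other channels are not used.

For $\delta\in\Delta^*$, let $s(\delta)$ be obtained by clipping each coordinate of $P\delta$ to $[-r,r]$. Since $(R-1)P<r\le RP$, the map $s$ is injective and $\|s(\delta)-P\delta\|_\infty<P$. Let the matrices $W_{s(\delta)}$ be multiplication by the distinct monomials $1,t,\dots,t^{\nu-1}$, and set all other $W_s$ to zero.

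Let $\lambda\ne0$, and choose $\delta$ with $\lambda_\delta\ne0$. There are pixel positions $a,a'$ with $P\delta+a'-a=s(\delta)$. The $(a,a')$ block of $M(\lambda)$ is
$$\sum_{\delta'\in\Delta^*}\lambda_{\delta'}W_{P\delta'+a'-a}.$$
The kernel indices in this sum are distinct, so the block is multiplication by a nonzero polynomial and has rank $\nu$. Hence $\operatorname{rank}M(\lambda)\ge\nu$ for every $\lambda\ne0$. By Lemma 9, $N_H<\nu$ is impossible. ∎
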